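# A SHORT PROOF OF STRONG CONVERGENCE FOR THE VISCOSITY GRADIENT-PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable convex minimization problem with $L$-Lipschitz gradient in a Hilbert space. Cui and Wang showed that Xu's viscosity gradient-projection algorithm converges in norm if the steps eventually lie in a compact subinterval of $(0,2/L)$ and the viscosity parameters tend to zero with divergent sum. We give a short self-contained proof of their theorem. It reduces the algorithm to one linear recursion, without a boundedness step, subsequences, demiclosedness or Maingé's two cases.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 90C25.

*Key words and phrases.* Gradient projection, viscosity approximation, strong convergence, penalty function.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:\mathcal H\to\mathbb R$ is convex and differentiable, with an $L$-Lipschitz gradient for some $L>0$. We study the problem

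$$\min_{x\in C} f(x), \tag{1.1}$$

and assume that its solution set $\Omega$ is nonempty. For $0<r<2/L$, the gradient-projection iterates $x_{n+1}=P_C(x_n-r\nabla f(x_n))$ converge weakly to a point of $\Omega$, but norm convergence can fail [8, 14]. Xu [14] therefore added a contraction $h:C\to C$ and weights $\theta_n\in[0,1]$:

$$x_0\in C,\qquad x_{n+1}=\theta_nh(x_n)+(1-\theta_n)P_C(x_n-r_n\nabla f(x_n)). \tag{1.2}$$

He obtained norm convergence under the conditions

(i) $0<\liminf_n r_n\le\limsup_n r_n<2/L$;

(ii) $\theta_n\to0$ and $\sum_n\theta_n=\infty$;

(iii) $(\theta_n)$ and $(r_n)$ have bounded variation.

Cui and Wang [6, Theorem 3.1] removed (iii). Their proof uses averaged mappings, a comparison of fixed-point residuals for different steps, the demiclosedness principle, a lemma of Xu on real sequences, and the two-case argument of Maingé [9].

The two cases can be packaged into a lemma on real sequences [7, 12], and there are general theorems for sequences of strongly quasi-nonexpansive mappings [1, 11]. A recent finite-dimensional treatment is [3]. Another known device avoids the cases by keeping the residual, divided by $\theta_n$, inside the error term of Xu's lemma. In each of these approaches one still bounds the iterates, shows that a residual vanishes along suitable indices, and identifies the cluster points along those indices.

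We prove the theorem of Cui and Wang without any of these three steps. The reason is that one iteration of (1.2) subtracts from the squared error a positive multiple of a penalized objective,

$$\|y-u\|^2+k\,(f(y)-\min\nolimits_C f),$$

where $u$ is a fixed point of $\mathcal H$, $y\in C$, and $k$ is large when $\theta_n$ is small. A lower bound for this expression on all of $C$ then finishes the proof, so nothing needs to be known about the position of the iterates.

The closest precedent we know is May's analysis [10] of a different algorithm, gradient projection with a Tikhonov term. It also uses function values and a penalized problem, but it assumes decreasing regularization parameters and first proves $\sum\|x_{n+1}-x_n\|^2<\infty$. Since our argument uses the values of $f$, it does not replace the general operator theorems of [1, 11].

## 2. Preliminary

Write $f^*=\min_C f$. The set $\Omega$ is closed and convex. A mapping $h$ is a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0<\rho<1$. Besides Banach's contraction principle, we use only the following textbook facts (see [4]).

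**(a)** For a nonempty closed convex set $D$, the projection $P_D$ is nonexpansive. A point $y\in D$ equals $P_Dx$ exactly when $\langle x-y,z-y\rangle\le0$ for all $z\in D$.

**(b)** If $z\in\Omega$ and $y\in C$, then $\langle\nabla f(z),y-z\rangle\ge0$.

**(c)** A continuous convex function attains its minimum on every nonempty bounded closed convex subset of $\mathcal H$.

**(d)** If $\lambda_1,\lambda_2,\lambda_3\ge0$ have sum $1$, then

$$\Big\|\sum_i\lambda_ia_i\Big\|^2=\sum_i\lambda_i\|a_i\|^2-\sum_{i<j}\lambda_i\lambda_j\|a_i-a_j\|^2 .$$

**(e)** For all $p,a,b\in\mathcal H$,

$$\langle\nabla f(p),a-b\rangle\le f(a)-f(b)+\tfrac L2\|b-p\|^2 .$$

Fact (e) combines the convexity inequality $f(a)\ge f(p)+\langle\nabla f(p),a-p\rangle$ with the descent inequality $f(b)\le f(p)+\langle\nabla f(p),b-p\rangle+\frac L2\|b-p\|^2$.

**Lemma 2.1.** *Let $0<r<2/L$, $x\in\mathcal H$, $z\in\Omega$ and $y=P_C(x-r\nabla f(x))$. Then*

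$$\|y-z\|^2\le\|x-z\|^2-r(2-rL)\,(f(y)-f^*).$$

*Proof.* Put $J=\langle\nabla f(x),z-y\rangle$. By (a), $\langle x-y,z-y\rangle\le rJ$, that is,

$$\|y-z\|^2\le\|x-z\|^2-\|x-y\|^2+2rJ. \tag{2.1}$$

We bound $J$ in two ways. First, (e) gives

$$J\le\tfrac L2\|x-y\|^2-(f(y)-f^*). \tag{2.2}$$

Next, let $v=(x-y)/2$. Apply (e) with $(p,a,b)=(x,z+v,y+v)$ and with $(p,a,b)=(z,y+v,z+v)$, and add. The function values cancel, leaving $J+\langle\nabla f(z),y-z\rangle\le L\|v\|^2$. By (b),

$$J\le\tfrac L4\|x-y\|^2. \tag{2.3}$$

Let $t=rL/2\in(0,1)$. Averaging (2.2) and (2.3) with weights $1-t$ and $t$ gives

$$2rJ\le t(2-t)\|x-y\|^2-r(2-rL)(f(y)-f^*).$$

Insert this in (2.1) and use $t(2-t)\le1$. □

**Lemma 2.2.** *Let $u\in\mathcal H$, $d=\operatorname{dist}(u,\Omega)$ and $\varepsilon>0$. There is $k\ge0$ such that*

$$\|y-u\|^2+k\,(f(y)-f^*)\ge d^2-\varepsilon\qquad\text{for all }y\in C.$$

*Proof.* The set $K=\{y\in C:\|y-u\|^2\le d^2-\varepsilon\}$ is bounded, closed, convex and disjoint from $\Omega$. By (c), there is $\delta>0$ with $f-f^*\ge\delta$ on $K$; any $\delta$ will do if $K$ is empty. Take $k=d^2/\delta$. Both terms on the left are nonnegative. The second is at least $d^2$ on $K$, and the first exceeds $d^2-\varepsilon$ on $C\setminus K$. □

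## 3. Main result

**Theorem 3.1** (Cui and Wang [6]). *Let $f:\mathcal H\to\mathbb R$ be convex and differentiable with $L$-Lipschitz gradient, let $\Omega\ne\emptyset$, and let $h:C\to C$ be a $\rho$-contraction. Suppose that $\theta_n\in[0,1]$ and*

$$0<\liminf_n r_n\le\limsup_n r_n<2/L, \tag{3.1}$$

$$\theta_n\to0,\qquad\sum_n\theta_n=\infty. \tag{3.2}$$

*Then, for every $x_0\in C$, the sequence (1.2) converges in norm to the unique $x^*\in\Omega$ satisfying*

$$\langle x^*-h(x^*),z-x^*\rangle\ge0\qquad\text{for all }z\in\Omega. \tag{3.3}$$

*Proof.* By (a), the solutions of (3.3) in $\Omega$ are the fixed points of the contraction $P_\Omega h$, so there is exactly one, $x^*$. Define

$$u=x^*+\frac{h(x^*)-x^*}{1-\rho},\qquad w_n=x^*+\frac{h(x_n)-h(x^*)}{\rho}.$$

Then $h(x_n)=\rho w_n+(1-\rho)u$ and $\|w_n-x^*\|\le\|x_n-x^*\|$. By (3.3) and (a), $x^*=P_\Omega u$, so $d:=\|u-x^*\|=\operatorname{dist}(u,\Omega)$. Set

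$$y_n=P_C(x_n-r_n\nabla f(x_n)),\qquad s_n=\|x_n-x^*\|^2,$$

$$\alpha_n=(1-\rho)\theta_n,\qquad c_n=r_n(2-r_nL).$$

The iteration is now a convex combination of three points:

$$x_{n+1}=(1-\theta_n)y_n+\rho\theta_nw_n+\alpha_nu .$$

Subtract $x^*$ and apply (d), keeping only the negative term that involves $y_n-u$. Whenever $0<r_n<2/L$, Lemma 2.1 then yields

$$\begin{aligned}
s_{n+1}&\le(1-\theta_n)\|y_n-x^*\|^2+\rho\theta_ns_n+\alpha_nd^2-(1-\theta_n)\alpha_n\|y_n-u\|^2\\
&\le(1-\alpha_n)s_n+\alpha_nd^2-(1-\theta_n)\Big[\alpha_n\|y_n-u\|^2+c_n(f(y_n)-f^*)\Big].
\end{aligned}\tag{3.4}$$

Fix $\varepsilon>0$ and take $k$ from Lemma 2.2. Since $\liminf c_n>0$ and $\theta_n\to0$, there is $N$ such that

$$0<r_n<2/L,\qquad c_n\ge k\alpha_n,\qquad\theta_nd^2\le\varepsilon\qquad(n\ge N). \tag{3.5}$$

For $n\ge N$, the bracket in (3.4) is at least $\alpha_n(d^2-\varepsilon)$, because $y_n\in C$. Hence

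$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\big(\theta_nd^2+(1-\theta_n)\varepsilon\big)\le(1-\alpha_n)s_n+2\varepsilon\alpha_n .$$

Subtracting $2\varepsilon$ and iterating gives

$$s_{n+1}-2\varepsilon\le s_N\prod_{j=N}^n(1-\alpha_j).$$

The product tends to $0$ because $\sum\alpha_j=\infty$. Thus $\limsup s_n\le2\varepsilon$ for every $\varepsilon>0$, and $x_n\to x^*$. □

**Remark 3.2.** The ingredients are classical. For $r\le1/L$, Lemma 2.1 follows from the basic inequality of Beck and Teboulle [5, Lemma 2.3]. Inequality (2.3) is usually derived from the Baillon–Haddad theorem [2]. Lemma 2.2 expresses the convergence of optimal values in the penalty method, and plays the role that Tikhonov minimizers play in [10]. The idea of reducing a contraction to a constant anchor goes back to Suzuki [13]. The last lines of the proof are the usual argument for Xu's lemma. What this note contributes is their combination in (3.4), where the error term can be bounded independently of the orbit.

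**Remark 3.3.** Condition (3.1) and the limit $\theta_n\to0$ were used only to obtain (3.5). The same proof therefore works if (3.1) and (3.2) are replaced by

$$0<r_n<2/L,\qquad\frac{\theta_n}{r_n(2-r_nL)}\to0,\qquad\sum_n\theta_n=\infty .$$

Indeed, $r_n(2-r_nL)\le1/L$, so these conditions still force $\theta_n\to0$. They allow the steps to approach $0$ or $2/L$.

Taking $h$ constant gives the anchored form of the theorem [6, Corollary 3.3].

**Corollary 3.4.** *Let $f$, $\Omega$, $(r_n)$ and $(\theta_n)$ be as in Theorem 3.1. For any $u,x_0\in C$, the iterates*

$$x_{n+1}=\theta_nu+(1-\theta_n)P_C(x_n-r_n\nabla f(x_n))$$

*converge in norm to $P_\Omega u$.*
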